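# On the Number of Line Searches Needed to Minimize the Implicit Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proposed to solve strongly monotone complementarity problems by a Jacobian-free descent method for the implicit Lagrangian $M_\alpha$. We study how much can be gained from better search directions or a better merit function. Let the mapping have Lipschitz constant one and modulus $1/\kappa$, with $\kappa$ large. We construct smooth problems in two variables on which any method that decreases $M_\alpha$ monotonically along each step needs $\Omega(\kappa^2\log(1/\varepsilon))$ steps to reduce it by the factor $\varepsilon$, even if the solution is known in advance. The same holds for every continuously differentiable merit function satisfying a local regularity condition. For $2\le\alpha\le2\kappa$, a Jacobian-free method attains this bound. If the steps need only stay in the initial level set, then for affine mappings and $\alpha\ge2$ the worst-case number of steps is of exact order $1+\sqrt{\kappa/\alpha}$.

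**Key Words.** Nonlinear complementarity problem, implicit Lagrangian, descent method, lower bound, level set, dense forest.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for a vector $x$ with

$$[\mathrm{NCP}]\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

By a *merit function* we mean a continuously differentiable function $\Psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ that vanishes exactly when $x\ge0$, $y\ge0$ and $x^Ty=0$. The implicit Lagrangian of Mangasarian and Solodov [1] is $M_\alpha(x)=\Psi_\alpha(x,F(x))$, where $\alpha>1$ and $\Psi_\alpha$ is the merit function

$$\Psi_\alpha(x,y)=x^Ty+\frac1{2\alpha}\Big(\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big).\tag{1}$$

Its use in descent methods rests on a result of Yamashita and Fukushima.

**Theorem 1.1** [2] *Let $\alpha>1$. A stationary point of $M_\alpha$ at which $F$ has a positive definite Jacobian solves NCP.*

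For strongly monotone $F$, they also proposed to decrease $M_\alpha$ along a direction computed without the Jacobian. Mangasarian and Solodov [3] later proved linear convergence of a method of this kind, and Geiger and Kanzow [4] gave a related method for the Fischer–Burmeister function. One may expect Jacobian information, or another merit function, to allow much faster descent. This paper determines the worst-case limits of such improvements.

Let $\mathcal F(\kappa)$, $\kappa\ge1$, consist of the continuously differentiable mappings that are Lipschitz with constant one and strongly monotone with modulus $\mu=1/\kappa$. A sequence of iterates $x^0,\dots,x^N$ defines a *path* with the $N$ *edges* $[x^k,x^{k+1}]$. We call the path *monotone* for a function if the function is nonincreasing along every edge.

Any line search that stops at or before the first stationary point on a descent ray produces a monotone path. So does the steplength that minimizes a quadratic upper bound tangent to the function. The Armijo rule need not do so, because it may step over a hill.

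In Sections 2 and 3 we show that the worst-case number of edges of a monotone path reducing $M_\alpha$ by the factor $\varepsilon$ is of exact order $\kappa^2\log(1/\varepsilon)$, for $\kappa\ge100$, $\varepsilon\le1/4$ and $2\le\alpha\le2\kappa$. The lower bound places no restriction on the directions and extends to all regular merit functions. In Section 4 we replace monotonicity by containment in a level set, and the exponent of $\kappa$ falls from $2$ to $1/2$.

A factor $\kappa^2$ is familiar from particular iterations such as the projection method. It cannot come from a lower bound on evaluations of $F$, since $O(\kappa\log(\kappa/\varepsilon))$ evaluations suffice to reduce the distance to the solution by the factor $\varepsilon$ [5]. Iteration lower bounds for line search methods for complementarity problems, such as that of Dussault, Frappier and Gilbert [6], concern a prescribed direction. Closest to our approach is the work on interior point methods [7, 8], from which we take the idea of counting the edges of all admissible paths.

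## 2 Main Results

The lower bound uses only two variables, and only the behavior of the merit function near one point.

**Definition 2.1** Let $n=2$ and $\Gamma\ge1$. A merit function $\Psi$ is *$\Gamma$-regular* if there are a vector $\bar x>0$, a number $\gamma>0$ and a neighborhood $U$ of $(\bar x,0)$ such that, for all $(x,y)\in U$ with $y\ne0$,

$$\Psi(x,y)\ge\gamma\|y\|^2,\qquad 0<\|\nabla_y\Psi(x,y)\|\le2\gamma\Gamma\|y\|,\tag{2}$$

and $\|\nabla_x\Psi\|/\|\nabla_y\Psi\|\to0$ as $(x,y)\to(\bar x,0)$ with $y\neq 0$.

Near any point $(\bar x,0)$ with $\bar x>0$, (1) reduces to $\frac12(\alpha-1/\alpha)\|y\|^2$. Hence $\Psi_\alpha$ is $1$-regular for every $\alpha>1$.

More generally, suppose that $\Psi$ is twice continuously differentiable near such a point and that $S=\nabla^2_{yy}\Psi(\bar x,0)$ is positive definite. Since $\nabla\Psi(x,0)=0$ for all $x>0$, we have $\nabla_x\Psi=o(\|y\|)$ and $\nabla_y\Psi=Sy+o(\|y\|)$. Thus $\Psi$ is $\Gamma$-regular for some $\Gamma$. This includes the squared Fischer–Burmeister function.

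We shall perturb an affine mapping inside small discs that no long segment can avoid. Their centers form a *dense forest*, whose existence is due to Solomon and Weiss. Alon [10] gave a quantitative version.

**Lemma 2.1** [9, Theorem 1.3] *There is a set $Z\subset\mathbb R^2$, whose points are at mutual distance at least one, with the following property. For each $\rho>0$ there is $V\ge1$ such that every segment of length $V$ contains a point within distance $\rho$ of $Z$.*

Let $J$ be the rotation of the plane through a right angle, and put

$$A=2\mu I+\tfrac12J,\qquad A^T=2\mu I-\tfrac12J.$$

The next lemma uses the logarithmic spiral, the classical example of a large rotation produced by a small strain [11].

**Lemma 2.2** *Let $\kappa\ge8$ and $\bar x\in\mathbb R^2$. There is $V\ge 1$ such that, for every $h>0$, some $C^\infty$ mapping $F_h\in\mathcal F(\kappa)$ with Lipschitz continuous Jacobian has the following properties:*

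(a) *$\|F_h(x)-A(x-\bar x)\|\le h$ for all $x$;*

(b) *every segment of length $hV$ contains a point where $\nabla F_h=A$ and a point where $\nabla F_h=A^T$.*

**Proof.** Since $\int_0^{1/3}dt/t$ diverges, there are $\rho>0$ and a nondecreasing $C^\infty$ function $\omega$ such that $\omega=-1$ on $[0,\rho]$, $\omega=0$ on $[1/3,\infty)$, and $t\omega'(t)\le2\mu$. Take $Z$ and $V$ from Lemma 2.1, and define

$$W(z)=\omega(\|z\|)Jz,\qquad F_h(x)=A(x-\bar x)+h\sum_{\zeta\in Z}W\Big(\frac{x-\bar x}{h}-\zeta\Big).$$

The summands are supported in discs of radius $h/3$ at mutual distance at least $h/3$. Hence $F_h$ is smooth, its second derivatives are bounded, and (a) holds.

Outside the discs, $\nabla F_h=A$. In a disc, let $z$ be the argument of $W$, and put $t=\|z\|$ and $e=z/t$. Then

$$\nabla F_h=2\mu I+\big(\tfrac12+\omega(t)\big)J+t\omega'(t)(Je)e^T,$$

where the last term vanishes near $z=0$. This matrix has norm at most $4\mu+\frac12\le1$. Since $|(d^TJe)(e^Td)|\le\frac12\|d\|^2$, it also satisfies $d^T\nabla F_h\,d\ge\mu\|d\|^2$. Therefore $F_h\in\mathcal F(\kappa)$.

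By Lemma 2.1, a segment of length $hV$ contains a point with $t\le\rho$, and there $\nabla F_h=A^T$. The segment is connected and longer than the diameter of a disc, so it also contains a point outside all the discs. This proves (b). □

We can now prove the lower bound. The perturbation forces a monotone path to be long, and it allows the path to turn only by an angle of order $\mu$ at each vertex.

**Theorem 2.1** *Let $\Psi$ be a $\Gamma$-regular merit function, $\kappa\ge100\Gamma$ and $0<\varepsilon\le1/4$. There are a $C^\infty$ mapping $F\in\mathcal F(\kappa)$ on $\mathbb R^2$ with Lipschitz continuous Jacobian, and a point $x^0$, with the following property. Every path $x^0,\dots,x^N$ that is monotone for $\Theta(x)=\Psi(x,F(x))$ and satisfies $\Theta(x^N)\le\varepsilon\Theta(x^0)$ has*

$$N\ge\frac{\kappa^2}{700\,\Gamma}\Big\lfloor\log_4\frac1\varepsilon\Big\rfloor.\tag{3}$$

*In particular, (3) holds with $\Gamma=1$ for the implicit Lagrangian with any $\alpha>1$.*

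**Proof.** We use the coordinate $z=x-\bar x$, with $\bar x$ as in Definition 2.1. Put

$$\Theta_0(z)=\Psi(\bar x+z,Az),\qquad\Theta_h(z)=\Psi(\bar x+z,F_h(\bar x+z)).$$

Let $p$ and $w$ denote $\nabla_x\Psi$ and $\nabla_y\Psi$ at $(\bar x+z,Az)$. Choose a closed disc $D$ about $z=0$ so small that, for $z\in D\setminus\{0\}$, the inequalities (2) hold at this point and

$$\|p\|\le\mu\|w\|.\tag{4}$$

Choose $z^0\ne0$ in the interior of $D$ with $\Theta_0(z^0)<\min_{\partial D}\Theta_0$. By Lemma 2.2(a), $\Theta_h\to\Theta_0$ uniformly on $D$. Hence, for small $h$, every path from $z^0$ that is monotone for $\Theta_h$ stays in $D$.

We claim that $F=F_h$ and $x^0=\bar x+z^0$ have the required property for all small $h$. Suppose not. Then, along a sequence $h\to0$, there are monotone paths that achieve the reduction and violate (3). On a subsequence, they have the same number $N$ of edges and their vertices converge. Delete the edges of length zero from the limit. The resulting path $P$ lies in $D$, is monotone for $\Theta_0$, and ends at a point where $\Theta_0\le\varepsilon\Theta_0(z^0)$.

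*Step 1: the directions of the edges.* Let $z\ne0$ be any point of an edge of $P$, possibly an endpoint, and let $d$ be the unit direction of that edge. By Lemma 2.2(b), the approximating edges contain points tending to $z$ at which $\nabla F_h=A$, and other such points at which $\nabla F_h=A^T$. At all these points the derivative of $\Theta_h$ along the edge is nonpositive. Since $\nabla\Psi$ is continuous, we obtain in the limit

$$p^Td+w^TAd\le0,\qquad p^Td+w^TA^Td\le0.$$

Together these say that

$$p^Td+2\mu\,w^Td+\tfrac12|w^TJd|\le0.$$

By (4), it follows that

$$|w^TJd|\le6\mu\|w\|,\qquad w^Td\le\tfrac12\|w\|.\tag{5}$$

The first inequality implies $|w^Td|>\frac12\|w\|$, so the second gives $w^Td<-\frac12\|w\|$. The angle $\phi$ between $d$ and $-w$ therefore has $\sin\phi\le6\mu$ and $\cos\phi>\frac12$. Thus

$$\Big\|d+\frac w{\|w\|}\Big\|^2=\frac{2\sin^2\phi}{1+\cos\phi}\le49\mu^2.$$

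Applying this to two consecutive edges, with directions $d$ and $d'$, at their common vertex $z\neq0$, we get

$$\|d-d'\|\le14\mu.\tag{6}$$

*Step 2: the rate of decrease.* Put $f=\sqrt{\Theta_0/\gamma}$. By (2),

$$f(z)\ge\|Az\|\ge\tfrac12\|z\|.\tag{7}$$

Let $s$ denote arc length on $P$. Where $z\ne0$, (4), (5) and (2) give

$$\Big|\frac{d\Theta_0}{ds}\Big|=\big|p^Td+2\mu\,w^Td+\tfrac12w^TJd\big|\le6\mu\|w\|\le12\mu\gamma\Gamma f,$$

and hence

$$|df/ds|\le6\mu\Gamma.\tag{8}$$

*Step 3: counting the vertices.* Let $q=\lfloor\log_4(1/\varepsilon)\rfloor$. Cut $P$ at the first points where $f=2^{-j}f(z^0)$, $j=0,\dots,q$. Consider one of the $q$ resulting pieces, on which $f$ falls from $\sigma$ to $\sigma/2$. It avoids $z=0$. By (7) it lies in the disc $\|z\|\le2\sigma$, and by (8) its length $L$ is at least $\sigma\kappa/(12\Gamma)$.

We now use the polygonal form of the classical bound of length by total curvature [12]. Let $z_0,\dots,z_{\nu+1}$ be the vertices of the piece and $d_0,\dots,d_\nu$ its unit directions. Summation by parts and (6) yield

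$$\begin{aligned}L&=\sum_{i=0}^{\nu}d_i^T(z_{i+1}-z_i)\\&=d_\nu^Tz_{\nu+1}-d_0^Tz_0+\sum_{i=1}^{\nu}(d_{i-1}-d_i)^Tz_i\ \le\ 2\sigma(2+14\mu\nu).\end{aligned}$$

Since $\kappa\ge100\Gamma$, this gives

$$14\mu\nu\ge\frac{\kappa}{24\Gamma}-2\ge\frac{\kappa}{48\Gamma}.$$

Each piece thus has at least $\kappa^2/(672\Gamma)$ vertices of $P$ in its interior. Hence $N\ge q\kappa^2/(672\Gamma)$, which contradicts the assumption that $N$ violates (3). □

The mapping in Theorem 2.1 depends on $\Psi$, $\kappa$ and $\varepsilon$, but not on the method. The bound therefore applies to Newton and quasi-Newton directions, to random directions, and to directions computed from the exact solution, provided that the path is monotone.

The proof gives no estimate of the Lipschitz constant of $\nabla F$. The matching upper bound in the next section does not depend on that constant.

## 3 An optimal descent method

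We first collect the properties of (1) that will be needed. Put $\beta=\frac12(\alpha-1/\alpha)$. Then $\Psi_\alpha(x,y)=\sum_i\psi(x_i,y_i)$, where $\psi$ is given in the four cases of [2] as follows.

Case 1: $a\ge\alpha b$ and $b\ge\alpha a$. Here $\psi(a,b)=\frac\alpha2(a^2+b^2)-ab$.

Case 2: $a<\alpha b$ and $b\ge\alpha a$. Here $\psi(a,b)=\beta a^2$.

Case 3: $a\ge\alpha b$ and $b<\alpha a$. Here $\psi(a,b)=\beta b^2$.

Case 4: $a<\alpha b$ and $b<\alpha a$. Here $\psi(a,b)=ab-\frac1{2\alpha}(a^2+b^2)$.

Part (b) of the next lemma is [2, Lemma 2.2], and part (d) is due to Luo, Mangasarian, Ren and Solodov [13].

**Lemma 3.1** *Let $\alpha>1$, $p=\nabla_x\Psi_\alpha(x,y)$ and $w=\nabla_y\Psi_\alpha(x,y)$. Then:*

(a) *$\nabla\Psi_\alpha$ is Lipschitz with constant $\alpha+1$;*

(b) *$p^Tw\ge0$;*

(c) *$(1-\alpha^{-2})\Psi_\alpha(x,y)\le p^Tw+\frac1{2\alpha}(\|p\|^2+\|w\|^2)$;*

(d) *$(1-1/\alpha)\|\min(x,y)\|^2\le\Psi_\alpha(x,y)\le(\alpha-1)\|\min(x,y)\|^2$.*

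**Proof.** It suffices to take $n=1$. In the four cases, $(p,w)$ equals

$$(\alpha a-b,\ \alpha b-a),\qquad(2\beta a,\ 0),\qquad(0,\ 2\beta b),\qquad(b-a/\alpha,\ a-b/\alpha).$$

These formulas give (a) and (b). Substitution shows that (c) is an equality in Cases 2–4. In Case 1 it becomes an equality when $pw$ is replaced by $pw/\alpha^2$, which is at most $pw$.

For (d), assume $a\le b$ by symmetry. For fixed $a\ne0$, the ratio $\psi/a^2$ is monotone in $b$. It equals $\alpha-1$ or $1-1/\alpha$ at $b=a$, and it equals the mean $\beta$ of these two numbers for large $b$. For $a=0$ we have $\psi=0$. □

From now on, $p$ and $w$ are evaluated at $(x,F(x))$. The December 1993 version of [2] searches along $-\alpha w$. This direction can vanish away from the solution, so the convergence statement in Theorem 3.5 of that version needs a correction. For example, let $F(x)=x+10$ and $\alpha=2$. The point $x=1$ falls under Case 2, so that $w=0$, although the solution is $x=0$.

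The known remedy is to add a small multiple of $-p$; see [3]. The next theorem is a version of the linear convergence result of [3], with an explicit rate and with monotonicity along the edges.

**Theorem 3.1** *Let $F\in\mathcal F(\kappa)$ and $2\le\alpha\le2\kappa$. From any $x^0\in\mathbb R^n$, the iteration*

$$x^{k+1}=x^k-\frac{\mu}{24\alpha}\,(w^k+\mu p^k)$$

*generates a path that is monotone for $M_\alpha$, and*

$$M_\alpha(x^{k+1})\le\Big(1-\frac1{64\kappa^2}\Big)M_\alpha(x^k).$$

**Proof.** Omit the index $k$, and put $d=-(w+\mu p)$ and $T=\|p\|^2+\|w\|^2$. Then $\|d\|^2\le2T$. For $0\le s\le\mu/(24\alpha)$, the matrix $B=\nabla F(x+sd)$ satisfies

$$p^Td+w^TBd\le-p^Tw-\mu T+\mu\|p\|\|w\|\le-p^Tw-\tfrac12\mu T.$$

Between $x$ and $x+sd$, the pair $(x,F(x))$ moves by at most $\sqrt2\,s\|d\|$. Moreover, $\|(d,Bd)\|\le\sqrt2\|d\|$. Lemma 3.1(a) therefore gives

$$\frac{d}{ds}M_\alpha(x+sd)\le p^Td+w^TBd+2(\alpha+1)s\|d\|^2\le-p^Tw-\tfrac14\mu T,$$

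where we used $\alpha+1\le\frac32\alpha$. Since $\alpha\mu\le2$, parts (b) and (c) show that the last expression is at most

$$-\frac{\alpha\mu}2\Big(p^Tw+\frac T{2\alpha}\Big)\le-\frac{3\alpha\mu}8M_\alpha(x).$$

Thus the edge is monotone, and integration over $s$ gives the rate. □

This method reduces $M_\alpha$ by the factor $\varepsilon$ within $\lceil64\kappa^2\ln(1/\varepsilon)\rceil$ steps. By Theorem 2.1, for $\kappa\ge100$ and $\varepsilon\le1/4$, no method generating monotone paths improves on this in the worst case by more than an absolute constant factor.

## 4 Paths in a level set

We now allow $M_\alpha$ to rise and fall along the path, as long as the path stays in a level set. The upper bounds in this section assert the existence of paths. They are not algorithms, since each vertex is itself the solution of a complementarity problem.

Fix $F\in\mathcal F(\kappa)$ and $u,v\in\mathbb R^n$. For $\tau\in[0,1]$, let $x(\tau)$ satisfy

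$$x\ge\tau u,\qquad F(x)\ge\tau v,\qquad(x-\tau u)^T(F(x)-\tau v)=0.$$

This is an NCP for the strongly monotone mapping $z\mapsto F(z+\tau u)-\tau v$, so $x(\tau)$ exists and is unique. The point $x(0)$ solves the original problem.

For two parameters $\tau$ and $\tau+\delta$, let $\Delta x$ and $\Delta F$ be the increments of $x(\cdot)$ and $F(x(\cdot))$. For $\theta\in[0,1]$, put

$$\tau_\theta=\tau+\theta\delta,\qquad x_\theta=x(\tau)+\theta\Delta x,\qquad y_\theta=F(x(\tau))+\theta\Delta F.$$

Then $x_\theta\ge\tau_\theta u$ and $y_\theta\ge\tau_\theta v$. The function $g_\theta=(x_\theta-\tau_\theta u)^T(y_\theta-\tau_\theta v)$ is quadratic in $\theta$ and vanishes at $0$ and $1$. Writing $C=|\delta|(\|u\|+\|v\|)$, we obtain

$$\begin{aligned}0\le g_\theta&=-\theta(1-\theta)(\Delta x-\delta u)^T(\Delta F-\delta v)\\&\le\theta(1-\theta)\big(C\|\Delta x\|-\Delta x^T\Delta F-\delta^2u^Tv\big)\\&\le\theta(1-\theta)\big(\tfrac14\kappa C^2-\delta^2u^Tv\big).\end{aligned}\tag{9}$$

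We write $r(x)=\min(x,F(x))$ for the natural residual.

**Theorem 4.1** *Let $F\in\mathcal F(\kappa)$ and $\alpha>1$. Any point $x^0$ is joined to the solution of NCP by a path with at most $\lceil3\sqrt\kappa\,\rceil$ edges on which $M_\alpha\le4\alpha M_\alpha(x^0)$.*

**Proof.** Take $u=v=r(x^0)$, so that $x(1)=x^0$. Let $N=\lceil3\sqrt\kappa\,\rceil$ and use the vertices $x(1-k/N)$, $k=0,\dots,N$. On each edge, $C=2\|u\|/N$.

Since $u^Tv\ge0$, (9) gives $\mu\|\Delta x\|^2\le\Delta x^T\Delta F\le C\|\Delta x\|$, and hence $\Delta x^T\Delta F\le\kappa C^2$. Since $\min(a,b)^2\le ab$ for $a,b\ge0$, it also gives

$$\|\min(x_\theta,y_\theta)-\tau_\theta u\|\le\sqrt{g_\theta}\le\tfrac14\sqrt\kappa\,C.$$

Next let $e=F(x_\theta)-y_\theta$ and $z=x_\theta-e/2$. Add the monotonicity inequalities between $z$ and the two ends of the edge, with weights $1-\theta$ and $\theta$. Using the Lipschitz bound, we get

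$$0\le(F(z)-y_\theta)^T(z-x_\theta)+\theta(1-\theta)\Delta x^T\Delta F\le-\tfrac14\|e\|^2+\tfrac14\kappa C^2.$$

Consequently,

$$\|r(x_\theta)\|\le\|u\|+\tfrac54\sqrt\kappa\,C\le2\|r(x^0)\|,$$

and Lemma 3.1(d) finishes the proof. □

Thus Theorem 2.1 cannot be extended to paths on which $M_\alpha$ may rise to $4\alpha M_\alpha(x^0)$. For affine mappings, the level set need not be enlarged, and the bound improves as $\alpha$ grows.

**Theorem 4.2** *Let $F\in\mathcal F(\kappa)$ be affine and $\alpha>1$. Any point $x^0$ is joined to the solution of NCP by a path with at most*

$$1+\Big\lceil\sqrt{(\kappa+1)/(\alpha-1)}\,\Big\rceil$$

*edges on which $M_\alpha\le M_\alpha(x^0)$.*

**Proof.** Let $Q(u,v)=\frac\alpha2(\|u\|^2+\|v\|^2)-u^Tv$. Since

$$\min_{t\le a}\Big(\frac\alpha2t^2-bt\Big)=\frac{(b-\alpha a)_+^2-b^2}{2\alpha},$$

formula (1) can be written as

$$M_\alpha(x)=\min_{u\le x,\ v\le F(x)}\big\{(x-u)^T(F(x)-v)+Q(u,v)\big\}.\tag{10}$$

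Let $(u,v)$ attain this minimum at $x^0$, and put $Q_0=Q(u,v)$. Then

$$\tfrac12(\alpha-1)(\|u\|^2+\|v\|^2)\le Q_0\le M_\alpha(x^0).\tag{11}$$

The first edge goes from $x^0$ to $x(1)$. The pair $(u,v)$ is admissible in (10) along this edge. The expression in braces is convex in $x$, and its values at the two ends are $M_\alpha(x^0)$ and $Q_0$. Hence the edge lies in the level set.

Now let $N=\lceil\sqrt{(\kappa+1)/(\alpha-1)}\,\rceil$, and continue through the vertices $x(1-k^2/N^2)$, $k=0,\dots,N$. Between vertices $k$ and $k+1$ we have $|\delta|=(2k+1)/N^2$. By (9) and (11),

$$g_\theta\le\theta(1-\theta)\delta^2\,\frac{\kappa+1}2(\|u\|^2+\|v\|^2)\le\theta(1-\theta)\frac{(2k+1)^2}{N^2}Q_0.$$

On the other hand,

$$N^2(1-\tau_\theta)-\theta(1-\theta)(2k+1)^2=\big((1-\theta)k-\theta(k+1)\big)^2\ge0,$$

so $g_\theta\le(1-\tau_\theta)Q_0$. Since $F(x_\theta)=y_\theta$, we may use $(\tau_\theta u,\tau_\theta v)$ in (10), which gives

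$$M_\alpha(x_\theta)\le(1-\tau_\theta+\tau_\theta^2)Q_0\le M_\alpha(x^0).\qquad\square$$

The following example shows that the square roots in both theorems are necessary. It encodes an iterated tent map. Such doubling constructions are familiar from pivoting methods [14] and neural networks [15]; here the matrix must also have the right condition number.

**Theorem 4.3** *Let $\alpha>1$, $K\ge1$ and $\kappa\ge10^4K\alpha$. There are an affine mapping $F\in\mathcal F(\kappa)$ in $n\le\log_2\kappa$ variables and a point $x^0$ with the following property. Every path from $x^0$ on which $M_\alpha\le KM_\alpha(x^0)$, and which ends at a point where $M_\alpha\le\frac14M_\alpha(x^0)$, has at least $\frac1{100}\sqrt{\kappa/(K\alpha)}$ edges.*

**Proof.** Put $E=\sqrt{K\alpha}$, $s=\sqrt{6/\kappa}$ and $\lambda=1-s^2/2$. Let $m\ge1$ be the largest integer with $50E\,2^m\le\sqrt\kappa$. Define

$$\ell_m=E,\qquad c_j=\ell_j+6E,\qquad\ell_{j-1}=2c_j/\lambda\qquad(j=m,\dots,1).$$

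Then $\ell_{j-1}+12E\le(2/\lambda)(\ell_j+12E)$ and $\lambda^m\ge1-3m/\kappa\ge13/14$. Hence

$$\ell_0\le14E\,2^m\le s\kappa/8.\tag{12}$$

The variables are $x=(t,\xi_1,\eta_1,\dots,\xi_m,\eta_m)$, so $n=2m+1\le\log_2\kappa$. Introduce the affine functions

$$\sigma_0=s(t-3\kappa/8),\qquad\sigma_j=\xi_j+\eta_j-c_j\quad(j=1,\dots,m).$$

Let the components of $3F$ corresponding to $t$, $\xi_j$ and $\eta_j$ be

$$s^2t,\qquad\xi_j-\lambda\sigma_{j-1},\qquad\eta_j+\lambda\sigma_{j-1}.$$

We first check that $F\in\mathcal F(\kappa)$. In this paragraph the letters denote increments, so the constant terms drop out. The matrix of $3F$ has a diagonal part of norm one. Its off-diagonal part has norm at most two, since $2\sum_j\sigma_{j-1}^2\le4\|x\|^2$. Using $\sigma_j^2+(\xi_j-\eta_j)^2=2(\xi_j^2+\eta_j^2)$, we have

$$\sum_j|\sigma_{j-1}(\xi_j-\eta_j)|\le\tfrac12\sigma_0^2+\sum_j(\xi_j^2+\eta_j^2).$$

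The quadratic form of the matrix therefore satisfies

$$\sigma_0^2+\sum_j\big(\xi_j^2+\eta_j^2-\lambda\sigma_{j-1}(\xi_j-\eta_j)\big)\ge\tfrac12\sigma_0^2+(1-\lambda)\sum_j(\xi_j^2+\eta_j^2)=3\mu\|x\|^2.$$

Define $x^0$ by $t=\kappa/2$ and, successively, $\xi_j=\lambda(\sigma_{j-1})_+$ and $\eta_j=\lambda(-\sigma_{j-1})_+$. All pairs except the first are then complementary. For $t>0$, the first pair $(t,2t/\kappa)$ falls under Case 3 and contributes $\beta(2t/\kappa)^2$. Thus $M_\alpha(x^0)=\beta$, and the path must end at a point with $t\le\kappa/4$. By (12), $\sigma_0\ge\ell_0$ at the start of the path and $\sigma_0\le-\ell_0$ at its end.

Along the path, Lemma 3.1(d) gives $\|r\|^2\le K(\alpha+1)/2\le E^2$. Since $|\min(a,3b)|\le3|\min(a,b)|$, we obtain

$$|\xi_j-\lambda(\sigma_{j-1})_+|\le3E,\qquad|\eta_j-\lambda(-\sigma_{j-1})_+|\le3E,$$

and therefore

$$\big|\sigma_j-\lambda|\sigma_{j-1}|+c_j\big|\le6E.\tag{13}$$

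We claim that there are $2^j+1$ successive points on the path at which, alternately, $\sigma_j\ge\ell_j$ and $\sigma_j\le-\ell_j$. This holds for $j=0$. Suppose it holds for $j-1$. At each of those points, (13) gives $\sigma_j\ge\lambda\ell_{j-1}-c_j-6E=\ell_j$. Between any two consecutive ones, $\sigma_{j-1}$ has a zero, and there (13) gives $\sigma_j\le-c_j+6E=-\ell_j$. This proves the claim.

Thus $\sigma_m$ alternately falls and rises $2^m$ times along the path. Since it is affine on each edge, the path has at least $2^m>\sqrt\kappa/(100E)$ edges. □

With $K=4\alpha$, Theorem 4.3 shows that Theorem 4.1 has the optimal order in $\kappa$ for each fixed $\alpha$. With $K=1$, it shows that the worst-case number of edges in Theorem 4.2 is of exact order $1+\sqrt{\kappa/\alpha}$, uniformly for $\alpha\ge2$.

This gives a geometric meaning to the condition $\alpha>1/\mu$ imposed in [2, Theorem 2.4]. For an affine $F\in\mathcal F(\kappa)$ with matrix $B$, the function $M_\alpha$ is the sum of a convex function and a quadratic with Hessian $B+B^T-(I+B^TB)/\alpha$. It is therefore convex when $\alpha\ge1/\mu$; see Peng [16] for convexity results of this type. By Theorem 4.3, a parameter of order at least $1/\mu$ is already necessary to guarantee a bounded number of edges within the level set.

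## 5 Conclusion

Among methods that decrease the implicit Lagrangian monotonically along each step, a Jacobian-free method is worst-case optimal on $\mathcal F(\kappa)$ up to a constant factor, for $\kappa\ge100$ and $2\le\alpha\le2\kappa$. The factor $\kappa^2$ cannot be removed by changing the directions or by using another fixed regular merit function. For paths that only stay in a suitable level set, the exact exponent of $\kappa$ is $1/2$.

Two questions remain open. One is the exact order for monotone paths when $F$ is affine, or when the Lipschitz constant of $\nabla F$ is prescribed. The other is whether Theorem 2.1 has an analogue for nondifferentiable merit functions, since the estimate (6) uses the continuity of the gradient.
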